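# Missing Vertex Thresholds for Spurious Local Maxima in Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The geometric objectives of Bounded Component Analysis (BCA) have no spurious local maxima when the samples of $p$ real sources include all $2^p$ vertices of their bounding hyper-rectangle. We determine how many vertices can be dropped, for noiseless instantaneous mixtures. A spurious local maximum requires at least $\lceil p/2\rceil$ missing vertices, and one that is strict up to row scaling requires at least $p$. These bounds hold for arbitrary sample sets when $p$ is sufficiently large, and for every $p\ge2$ when no two missing vertices are opposite. Explicit examples attain the first bound for all $p\ge7$ and the second for all $p\ge4$, even with samples arbitrarily close to each missing vertex. In these examples the volume ratio algorithm converges to a non-separating matrix from an open set of initializations. For binary sources and large $p$, a set of $p$ missing vertices creates a strict spurious maximum if and only if it forms a Hadamard matrix.

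***Index terms*—** Bounded Component Analysis, Spurious Local Maxima, Finite Sample Effects, Hadamard Matrices

## I. INTRODUCTION

Blind Source Separation is the recovery of signals from mixtures produced by an unknown system. Independent Component Analysis compensates for the missing information by assuming independent sources. For bounded sources, the shape of the data can serve instead. Pham [1] built a separation criterion from the ranges of the outputs, and Cruces [2] introduced Bounded Component Analysis (BCA), in which a product condition on the support replaces independence. Erdogan [3] then gave deterministic BCA objectives and subgradient algorithms. His analysis rests on the following assumption.

**(A1)** Every vertex of the bounding hyper-rectangle of the sources is a source sample.

Although these objectives are non-convex, their landscape is favorable. For exact ranges, Pham and Vrins [4] proved that the range criterion has no spurious local maxima. Inan, Erdogan and Cruces [5] proved under (A1) that every non-separating stationary point of the algorithms in [3] is a saddle. They noted that short records may violate (A1), and examined that case by simulation.

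Later work replaced (A1) by much weaker scattering conditions [6], [7]. Those guarantees concern global maxima. For a closely related criterion with binary sources, Dean, Wootters and Goldsmith [8] analyzed the optima for up to four sources, and related the case of $p$ samples to Hadamard's maximal determinant problem. We know of no earlier result that says, for general $p$, how many vertices can be absent before spurious local maxima appear.

This article answers that question. Let $\kappa$ be the number of missing vertices for $p$ real sources.

- For $4\le\kappa\le p\le2\kappa$, we construct sample sets with a spurious local maximum that attracts the algorithm, although all global maxima still separate. It is strict when $\kappa=p$ (Theorem 1).
- Conversely, a spurious local maximum forces $\kappa\ge\lceil p/2\rceil$, and a strict one forces $\kappa\ge p$. This holds if $p$ is large, or if no two missing vertices are opposite (Theorem 2).
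- For binary sources and large $p$, equality in the second bound characterizes Hadamard matrices (Theorem 3).

Sections II and III give the setup, the objectives and the algorithm. Section IV contains the examples and the matching lower bounds. Section V treats binary sources, and Section VI concludes. The two longer proofs are in the Appendix.

*Notation:*

| Notation | Meaning |
|---|---|
| $e_i$, $\mathbf 1$ | coordinate vector, all-ones vector |
| $Q$, $q_m$ | overall mapping and its $m$th row |
| $A$, $a_m$ | $Q^{-T}$ and its $m$th row |
| $\mathcal R(q)$ | half the range of the output defined by $q$ |
| $\mathcal M$, $\kappa$ | set and number of missing vertices |
| $\sigma^F$ | sign vector $\sigma$ with the coordinates in $F$ negated |

## II. BOUNDED COMPONENT ANALYSIS SETUP

The source samples form a finite set $S\subset\mathbb R^p$, $p\ge2$, not contained in a hyperplane. We observe $y=Hs$ for $s\in S$, where $H$ has full column rank. A separator $W$ produces the outputs $Qs$, where $Q=WH$.

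Translating the sources changes neither ranges nor covariances, and source scales can be absorbed in $H$. We therefore take the bounding hyper-rectangle of $S$ to be $[-1,1]^p$, and put

$$\mathcal M=\{-1,1\}^p\setminus S,\qquad \kappa=|\mathcal M|.$$

Thus (A1) says that $\kappa=0$. Samples other than vertices may lie anywhere in the cube. Vertices $v$ and $-v$ are called *opposite*.

Let $K$ be the convex hull of $S$. The half-range

$$\mathcal R(q)=\tfrac12\Big(\max_{s\in S}\langle q,s\rangle-\min_{s\in S}\langle q,s\rangle\Big)$$

is the support function of $(K-K)/2$. It is a polyhedral norm with $\mathcal R(e_i)=1$.

## III. BCA OBJECTIVES AND THE ITERATIVE ALGORITHM

Up to positive constants, the objectives of [3], [5] are

$$J_1(Q)=\frac{|\det Q|}{\prod_m\mathcal R(q_m)},\qquad J_{2,r}(Q)=\frac{|\det Q|}{\|(\mathcal R(q_1),\dots,\mathcal R(q_p))\|_r^p},$$

where $1\le r\le\infty$. The map $W\mapsto Q$ is linear and onto, so local maxima in $W$ and in $Q$ correspond. Every local maximum $Q$ is invertible.

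A *perfect separator* is a permutation matrix with rescaled rows. Any other local maximum is *spurious*. A local maximum is *strict* if all nearby matrices with the same objective value are row rescalings of it. A row $q_m$ of a local maximum of $J_1$ is *free* if it can be replaced by arbitrarily close vectors, not parallel to it, without changing $J_1$. A strict maximum has no free rows.

The algorithm for $J_1$ in [5, eq. (55)] can be written as

$$W^{(t+1)}=W^{(t)}+\mu_t\nabla\varphi_g(W^{(t)}),\qquad \varphi_g(W)=\log|\det Q|-\sum_m\log\langle g_m,q_m\rangle. \tag{1}$$

Here $g_m$ is a subgradient of $\mathcal R$ at the current $m$th row, held fixed during differentiation. Under (A1), the normalized stationary points identified in [5] are the solutions of

$$\operatorname{sign}\{Q\}\,Q^T=I. \tag{2}$$

## IV. LOCAL MAXIMUM CHARACTERIZATION WITH MISSING VERTICES

### A. Objective Function $J_1$

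#### 1) Examples

Let $4\le\kappa\le p\le2\kappa$, and let $B$ be a $\kappa\times\kappa$ solution of (2) with no zero entries. One choice for every $\kappa\ge4$ is

$$B=(\mathbf 1\mathbf 1^T-2I)^{-1}=\frac12\Big(\frac{\mathbf 1\mathbf 1^T}{\kappa-2}-I\Big).$$

Another is a Hadamard matrix of order $\kappa$ divided by $\kappa$, when one exists.

Define a $p\times p$ matrix $Q_*$ with rows $q_m^*$ as follows. Its first $\kappa$ rows are obtained from $B$ by splitting each column $i\le p-\kappa$ into two equal halves, placed at positions $i$ and $\kappa+i$. Its other rows are

$$q^*_{\kappa+i}=\tfrac12(e_i-e_{\kappa+i}),\qquad i\le p-\kappa.$$

Put $v_m=\operatorname{sign}\{q_m^*\}$ for $m\le\kappa$. By (2), the rows of $Q_*^{-T}$ are $a_m^*=v_m$ for $m\le\kappa$, and $a^*_{\kappa+i}=e_i-e_{\kappa+i}$.

We now cut off the corners $v_1,\dots,v_\kappa$. For $0<\epsilon\le\min_{m\le\kappa,\,i\le p}|q^*_{mi}|$, let

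$$x_{m,i}=v_m-\frac{2\epsilon}{q^*_{mi}}\,e_i,\qquad S_\epsilon=\big(\{-1,1\}^p\setminus\{v_1,\dots,v_\kappa\}\big)\cup\{x_{m,i}:m\le\kappa,\ i\le p\}. \tag{3}$$

The point $x_{m,i}$ lies on an edge of the cube and tends to $v_m$ as $\epsilon\to0$.

**Theorem 1:** *Let $4\le\kappa\le p\le2\kappa$. The set $S_\epsilon$ misses exactly $\kappa$ vertices, no two of them opposite, and has the following properties.*

1. *The global maxima of $J_1$ are the perfect separators.*
2. *$Q_*$ is a spurious local maximum with exactly $p-\kappa$ free rows. It is strict if $\kappa=p$.*
3. *Fix $H$ and positive step sizes with $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$. From a nonempty open set of initial matrices, (1) converges to a spurious local maximum for every choice of subgradients.*

*Proof:* See Appendix A. ∎

The third statement covers the rule $\mu_t=0.5/(t+1)$ used in the experiments of [5].

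#### 2) Lower Bounds for Arbitrary Sample Sets

Let $Q$ now be any spurious local maximum of $J_1$, scaled so that $\mathcal R(q_m)=1$ for all $m$. Each output then takes its values in an interval of length 2. Put $A=Q^{-T}$.

The first lemma is the classical argument for Auerbach bases (see [9]), applied locally.

**Lemma 1:** *For each $m$, we have $a_m=(x^+-x^-)/2$, where $x^+$ maximizes and $x^-$ minimizes $\langle q_m,\cdot\rangle$ on $K$. In particular, $|A_{mi}|\le1$. If $|A_{mi}|=1$ and $q_m\ne\pm e_i$, then row $m$ is free.*

*Proof:* Replacing $q_m$ by $q$ multiplies the determinant by $\langle a_m,q\rangle$. Hence the convex function $\mathcal R(q)-\langle a_m,q\rangle$ has a local, and therefore global, minimum of zero at $q_m$. This gives $a_m\in(K-K)/2$. The identity $\langle q_m,a_m\rangle=1$ then forces $x^\pm$ to be a maximizer and a minimizer.

If $|A_{mi}|=1$, replace $q_m$ by $(1-\eta)q_m+\eta A_{mi}e_i$ with small $\eta>0$. The determinant is unchanged and the range does not increase. By local maximality, $J_1$ is unchanged. ∎

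We set aside the sources that are already separated. Let $Z$ be the set of coordinates $i$ for which some row equals $\pm e_i$. Put $\zeta=|Z|$ and $n=p-\zeta\ge1$. For each of the other $n$ rows, $a_m$ vanishes on $Z$. Deleting the coordinates in $Z$ from these rows gives $n\times n$ matrices with $\tilde Q\tilde A^T=I$. In particular, $\|\tilde q_m\|_1\ge1$.

Call such a row *flat* if $\|\tilde q_m\|_1=1$, and let $T=\{m:\|\tilde q_m\|_1>1\}$. The next lemma adapts the two-row perturbation of [5].

**Lemma 2:** *Flat rows are free, and their vectors $\tilde q_m$ have pairwise disjoint supports.*

*Proof:* For a flat row, $\langle\tilde q_m,\tilde a_m\rangle=1$ forces $A_{mi}=\operatorname{sign}Q_{mi}$ on the support of $\tilde q_m$. The row is free by Lemma 1.

Suppose that the supports for two flat rows $m\ne j$ share a coordinate $i$. In

$$0=\langle\tilde q_m,\tilde a_j\rangle=\sum_{i'\notin Z}|Q_{mi'}|A_{mi'}A_{ji'},$$

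the term at $i$ is nonzero, so the term at some $i'$ has the opposite sign. Replace $q_m$ by $(1-\eta)q_m+\eta A_{mi'}e_{i'}$, and $q_j$ by $(1-\eta)q_j+\eta A_{ji}e_i$. Neither range increases. The determinant is multiplied by

$$1-\eta^2(A_{mi'}A_{ji'})(A_{mi}A_{ji})>1,$$

contradicting local maximality. ∎

Each row in $T$ cuts at least one vertex off the cube. The difficulty is that different rows may cut off the same vertices. The following lemma shows that such sharing never reduces the total below $|T|$.

**Lemma 3:** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $Q$ be an invertible $n\times n$ matrix whose inverse has entries in $[-1,1]$. Let $T=\{m:\|q_m\|_1>1\}$, and let $I_m$, $m\in T$, be closed intervals of length 2. Then at least $|T|$ vertices $v\in\{-1,1\}^n$ satisfy $\langle q_m,v\rangle\notin I_m$ for some $m\in T$.*

*Proof:* See Appendix B. ∎

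**Theorem 2:** *There is an absolute constant $p_0$ with the following property. Suppose that $p\ge p_0$, or that $p\ge2$ and no two missing vertices are opposite. If $J_1$ has a spurious local maximum, then $\kappa\ge\lceil p/2\rceil$, and that maximum has at least $p-\kappa$ free rows. In particular, a strict spurious local maximum requires $\kappa\ge p$.*

*Proof:* We may assume that $\kappa\le p$.

Suppose first that a flat row has $\tilde q_m=\pm e_i$. Since $q_m\ne\pm e_i$, it has another nonzero entry $Q_{mi'}$. On each of the $2^{p-2}$ two-dimensional faces parallel to $e_i$ and $e_{i'}$, the function $\langle q_m,\cdot\rangle$ varies by more than 2. Each of these disjoint faces therefore has a missing vertex. Thus $\kappa\ge2^{p-2}\ge p-1$, and both claims follow because row $m$ is free.

Otherwise, Lemma 2 shows that there are at most $n/2$ flat rows, so $T\neq\emptyset$. We will prove that either $\kappa=p$, in which case the claims are trivial, or

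$$\kappa\ge2^\zeta|T|. \tag{4}$$

Since $2^\zeta|T|\ge\zeta+|T|$, inequality (4) shows that the number $p-\zeta-|T|$ of flat rows is at least $p-\kappa$. These rows are free, and there are at most $p/2$ of them. Both claims follow.

*Case 1: $p$ is large.* Fixing the coordinates in $Z$ partitions the vertices into $2^\zeta$ cubes of dimension $n$. On the samples in each cube, every $\langle\tilde q_m,\cdot\rangle$ lies in an interval of length 2. As $T\ne\emptyset$, each cube has a missing vertex. Hence $2^\zeta\le p$ and $n\ge p-\log_2p\ge n_0$. Applying Lemma 3 to $\tilde Q$ in each cube gives (4).

*Case 2: no two missing vertices are opposite.* For each $m\in T$, one of two opposite vertices extremizing $\langle q_m,\cdot\rangle$ on the cube is a sample. After negating the row if necessary, its output interval is $[-\|q_m\|_1,\,2-\|q_m\|_1]$. Thus, for any vertex $v$,

$$\sum_{i:\ v_iQ_{mi}>0}|Q_{mi}|>1\quad\Longrightarrow\quad v\in\mathcal M. \tag{5}$$

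The point $x^-$ of Lemma 1 equals $-\operatorname{sign}Q_{mi}$ at each coordinate in the support of $q_m$. Therefore $Q_{mi}A_{mi}\ge0$ for all $i$. Choose $\sigma_m\in\{-1,1\}^n$ agreeing in sign with the nonzero entries of both $\tilde q_m$ and $\tilde a_m$. By (5), all $2^\zeta$ vertices extending $\sigma_m$ are missing. If the $\sigma_m$, $m\in T$, are distinct, we obtain (4).

Suppose instead that $\sigma_m=\sigma_j$ with $m\neq j$, and let $Y$ be the support of $a_j$. Then

$$0=\langle\tilde q_m,\tilde a_j\rangle=\sum_{i\in Y}|Q_{mi}||A_{ji}|,$$

so $q_m$ vanishes on $Y$. By (5), $\mathcal M$ contains both endpoints of an edge in each direction $i\in Y$.

Moreover, $\sum_{i\in Y}|Q_{ji}|\ge\langle q_j,a_j\rangle=1$ and $\|q_j\|_1>1$. Adding at most one coordinate to $Y$ gives a set $Y'$ with $\sum_{i\in Y'}|Q_{ji}|>1$. By (5) for row $j$, $\mathcal M$ contains an edge in each direction outside $Y'$.

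We have found edges in $p-1$ different directions. They form a forest, since a cycle in the cube uses each direction an even number of times. They therefore have at least $p$ endpoints, and $\kappa=p$. ∎

#### 3) Remarks About Theorems 1 and 2

For large $p$, the two theorems match exactly. Any $\lceil p/2\rceil-1$ vertices may be dropped from (A1), and this number cannot be increased. Between $\lceil p/2\rceil$ and $p-1$ missing vertices, spurious maxima can occur, but only with free rows. The least possible number of free rows is $p-\kappa$. Without opposite missing pairs, the same description holds for every $p\ge7$.

Requiring a sample near every vertex does not improve the thresholds, since $\epsilon$ in (3) can be arbitrarily small. In particular, for $p\ge4$, every saddle of [5] without zero entries becomes a strict local maximum after an arbitrarily small truncation of $p$ corners.

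These are worst-case statements, and they give no estimate of the probability of failure from a random start. Our proof would give a large value of $p_0$. We do not know whether the restriction on opposite vertices is needed below it.

### B. Objective Functions $J_{2,r}$

The ratio $J_{2,r}/J_1$ depends only on the output ranges, and is largest when they are equal. Consequently, a local maximum of $J_1$ with its ranges equalized is a local maximum of $J_{2,r}$.

Conversely, let $Q$ be a local maximum of $J_{2,r}$. Any nearby matrix can be rescaled, by factors close to 1, to have the ranges of $Q$. This leaves $J_1$ unchanged, so $Q$ is a local maximum of $J_1$.

Both arguments preserve strictness. Hence the bounds $\lceil p/2\rceil$ and $p$, and their sharpness, hold for every $J_{2,r}$ under the same hypotheses.

## V. SPECIALIZATION TO BINARY SIGNALS

For binary sources, $S\subseteq\{-1,1\}^p$, so a corner can no longer be cut at an arbitrary angle or depth. This makes the extremal case rigid.

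**Theorem 3:** *Let $S\subseteq\{-1,1\}^p$ miss exactly $p$ vertices. If $p\ge4$ and these vertices are the rows of a Hadamard matrix, then $J_1$ has a strict spurious local maximum. For all sufficiently large $p$, the converse holds.*

*Proof:* For the first claim, take $\kappa=p$ in (3), with $B$ equal to the Hadamard matrix divided by $p$, and $\epsilon=1/p$. The points $x_{m,i}$ are the neighbors of the $v_m$, so $S_\epsilon=S$ and Theorem 1 applies.

For the converse, normalize a strict spurious maximum as in Section IV. It has no flat rows. Case 1 in the proof of Theorem 2 gives $2^\zeta n\le p$ and $n\ge p-\log_2p$. Hence $\zeta=0$, and all rows belong to $T$.

We use the notation and estimates of Step 1 of Appendix B, with $I_m$ the output intervals. These apply because the sets $C_m$ lie in $\mathcal M$, which has $p$ elements.

By strictness and Lemma 1, $|A_{mi}|<1$, so $\delta_{mi}>0$ for all $m,i$. The point $x^+$ is a convex combination of samples $\sigma_m^F$ with $w_m(F)=\alpha_m$. Likewise, $x^-$ is a convex combination of samples $-\sigma_m^F$ with $w_m(F)=\beta_m$. Since $\delta_{mi}>0$, coordinate $i$ belongs to one of these sets $F$. Thus $w_{mi}\le\alpha_m$ for all $i$.

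If $C_m$ and $C_j$ met for some $m\ne j$, then (11) and (12) would give $1-2\alpha_m\le6\ell\alpha_m=O(\ell^2/p)$, which is impossible for large $p$. The $p$ nonempty sets $C_m\subseteq\mathcal M$ are therefore disjoint singletons.

By (10), $\beta_m=0$ and no coordinate is light. Consequently

$$q_m=\alpha_m\sigma_m,\qquad \sum_i\delta_{mi}=1,\qquad \mathcal M=\{\sigma_1,\dots,\sigma_p\}.$$

For $j\ne m$, the identity $\langle q_j,a_m\rangle=0$ becomes

$$\langle\sigma_j,\sigma_m\rangle=\sum_i\delta_{mi}\sigma_{ji}\sigma_{mi}.$$

The right side lies strictly between $-1$ and $1$, because all $\delta_{mi}$ are positive and $\sigma_j\ne\pm\sigma_m$. The left side is an integer, so it is zero. ∎

As an example, take $p=4$ and delete the four sign vectors with exactly one negative entry. For $Q=\mathbf 1\mathbf 1^T-2I$, each output ranges from $-4$ to $2$. This matrix is a strict local maximum with $J_1=16/81$, against $J_1=1$ at the perfect separators. Every output contains all four sources with equal gain magnitudes.

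Binary sources also attain the smaller threshold when $p=2\kappa$ and a Hadamard matrix of order $\kappa\ge4$ exists, again by taking $\epsilon=1/p$. For eight sources, deleting 4 of the 256 symbol vectors suffices.

## VI. CONCLUSION

For a large number $p$ of real sources, the absence of spurious local maxima in BCA survives the loss of any $\lceil p/2\rceil-1$ vertices, and no more in general. Strict spurious maxima first become possible at $p$ missing vertices. Binary sources reach this second threshold exactly when a Hadamard matrix of order $p$ exists. Opposite missing pairs in small dimensions, and the corresponding thresholds for complex sources, remain open.

## APPENDIX

### A. Proof of Theorem 1

*The sample set.* The $v_m$ are linearly independent, so no two are opposite. No two are adjacent either. If two rows of $\operatorname{sign}\{B\}$ differed only at $i$, then (2) would force a third row of $B$ to vanish at $i$. Hence exactly the $v_m$ are missing. Each facet of the cube has $2^{p-1}>\kappa$ vertices, so the bounding hyper-rectangle is still $[-1,1]^p$.

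*Global maxima.* Given $q\neq0$, take two opposite vertices extremizing $\langle q,\cdot\rangle$. At most one is missing, and its neighbors are present. Therefore

$$\mathcal R(q)\ge\|q\|_1-\min_i|q_i|\ge\|q\|_2.$$

Squaring verifies the last inequality for $p\ge3$, with equality only for multiples of coordinate vectors. By Hadamard's inequality, $J_1\le1$, with equality exactly at the perfect separators.

*The local maximum.* Let $m\le\kappa$. Every vertex $v\ne v_m$ satisfies $\langle q_m^*,v\rangle\le1-2\epsilon$. So does each $x_{j,i}$ with $j\ne m$, since it is a convex combination of two such vertices. The points $x_{m,i}$ attain this value, and the sample $-v_m$ attains $-1$. Thus $\mathcal R(q_m^*)=1-\epsilon$.

If $\langle u,v_m\rangle=0$, these same samples give

$$\mathcal R(q_m^*+u)\ge1-\epsilon+\epsilon\max_i\Big(-\frac{u_i}{q^*_{mi}}\Big)\ge1-\epsilon+c\|u\|_2. \tag{6}$$

Indeed, the numbers $u_i/q^*_{mi}$ average to zero with the positive weights $|q^*_{mi}|$. Here and below, $c$ and $C$ denote positive constants that may depend on the example and on $H$.

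If $q$ is close to $q^*_{\kappa+i}$, its extremizing vertices have opposite signs at $i$ and $\kappa+i$. They are all present, so

$$\mathcal R(q)=\|q\|_1. \tag{7}$$

Let $\mathcal V$ be the linear space of matrices whose row $m\le\kappa$ is a multiple of $q_m^*$, and whose row $\kappa+i$ is supported on $\{i,\kappa+i\}$. Take $Q$ near $Q_*$, and rescale its rows so that $\langle q_m,a_m^*\rangle=1$. This preserves $J_1$ and changes $\operatorname{dist}(Q,\mathcal V)$ by a bounded factor.

Write $Q=Q'+U$. Here the first $\kappa$ rows of $Q'$ are the $q_m^*$, and its row $\kappa+i$ is the restriction of $q_{\kappa+i}$ to $\{i,\kappa+i\}$. Then $Q'\in\mathcal V$ and $\langle Q_*^{-T},U\rangle=0$.

Row $\kappa+i$ of $Q'$ has $\ell_1$ norm 1. It differs from $q^*_{\kappa+i}$ by a multiple of $e_i+e_{\kappa+i}$, which lies in the span of the first $\kappa$ rows. Hence $\det Q'=\det Q_*$, and as $Q\to Q_*$,

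$$\log|\det Q|-\log|\det Q_*|=\langle Q'^{-T},U\rangle+O(\|U\|^2)=o(\|U\|).$$

Together with (6) and (7), this yields, near $Q_*$,

$$\log J_1(Q)\le\log J_1(Q_*)-c\operatorname{dist}(Q,\mathcal V), \tag{8}$$

with equality on $\mathcal V$. This proves the second statement.

*Convergence.* We use the standard sharpness argument for subgradient methods (see [10]), together with a bound on the drift along $\mathcal V$.

Choose $W_*$ with $W_*H=Q_*$. Let $P$ be the orthogonal projection onto $\mathcal W=\{W:WH\in\mathcal V\}$, and put $d=\|W-PW\|$. We work in a small ball around $W_*$.

Since $\mathcal R$ is polyhedral, every subgradient $g_m$ used in this ball is also a subgradient at $q_m^*$. Near $q_m^*$, the function $\mathcal R$ is linear on the corresponding row space of $\mathcal V$, so it agrees there with $\langle g_m,\cdot\rangle$. Hence each $\varphi_g$ equals $\log J_1(Q_*)$ on $\mathcal W$ within the ball. It also equals $\log J_1$ at the current point $W$.

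The functions $\varphi_g$ have uniformly bounded first and second derivatives. After shrinking the ball, (8) and Taylor's formula give

$$\langle\nabla\varphi_g(W),PW-W\rangle\ge cd,\qquad\|P\nabla\varphi_g(W)\|\le Cd.$$

While the iterates stay in the ball, it follows that

$$d_{t+1}^2\le d_t^2-2c\mu_td_t+C\mu_t^2,\qquad\|PW^{(t+1)}-PW^{(t)}\|\le C\mu_td_t.$$

Summing the first inequality bounds both $d_t^2$ and $2c\sum\mu_td_t$ by $d_0^2+C\sum\mu_t^2$. If $W^{(0)}$ is close to $W_*$ and $\sum\mu_t^2$ is small, induction keeps the iterates in the ball of half the radius.

Then $\sum\mu_td_t<\infty$, so $PW^{(t)}$ converges. The sequence $d_t^2$ converges because its increases are summable, and its limit is zero because $\sum\mu_t=\infty$. By (8), the limit of $W^{(t)}$ is a spurious local maximum.

Finally, if $W^{(t)}$ follows (1), then $W^{(t)}/\lambda$ follows (1) with steps $\mu_t/\lambda^2$. Starting near $\lambda W_*$ with large $\lambda$ therefore removes the smallness condition on the steps. ∎

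### B. Proof of Lemma 3

Each vertex that is cut off will be divided equally among the rows cutting it. We show that every row in $T$ receives a total of at least one. Asymptotic notation refers to $n\to\infty$ and is uniform in all other data.

**Step 1: The vertices cut off by one row.** For $m\in T$, translate $I_m$ by the least amount that places it inside $[-\|q_m\|_1,\|q_m\|_1]$. This cuts off no new vertex. After negating the row and its interval if necessary, write

$$I_m=\big[-\|q_m\|_1+2\beta_m,\ \|q_m\|_1-2\alpha_m\big],\qquad\alpha_m\ge\beta_m\ge0,\quad\alpha_m>0.$$

Let $A=Q^{-T}$. For every row, choose $\sigma_m\in\{-1,1\}^n$ agreeing in sign with the nonzero entries of $q_m$, and put

$$w_{mi}=|Q_{mi}|,\qquad w_m(F)=\sum_{i\in F}w_{mi},\qquad\delta_{mi}=1-\sigma_{mi}A_{mi}\in[0,2].$$

With $\alpha_m=\beta_m=0$ for $m\notin T$, we have

$$\sum_iw_{mi}\delta_{mi}=\|q_m\|_1-1=\alpha_m+\beta_m. \tag{9}$$

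The vertices cut off by $m\in T$ form the disjoint union

$$C_m=\{\sigma_m^F:w_m(F)<\alpha_m\}\cup\{-\sigma_m^F:w_m(F)<\beta_m\}.$$

For $v=\pm\sigma_m^F$ in this representation, define $b^{m,v}\in[0,2]^n$ by $b^{m,v}_i=|(\sigma_m^F)_i-A_{mi}|$.

Call $i$ *light* for row $m$ if $w_{mi}<\alpha_m$, and let $d_m$ count the light coordinates. Put $h_m=1$ if $\beta_m=0$, and $h_m=2$ otherwise. On the other coordinates $b_i^{m,v}=\delta_{mi}$, and by (9) these entries sum to at most $h_m$. Hence

$$|C_m|\ge d_m+h_m,\qquad\|b^{m,v}\|_1\le2d_m+h_m. \tag{10}$$

Let $\mathcal C=\bigcup_{m\in T}C_m$. We may assume that $|\mathcal C|\le n$. Put $\ell=\lfloor\log_2n\rfloor+1$. If $w_m(F)<\alpha_m$, then $2^{|F|}\le|C_m|\le n$, so $|F|<\ell$.

Thus the $\ell$ smallest weights in row $m$ sum to at least $\alpha_m$, and every other weight is at least $\alpha_m/\ell$. In particular, $\alpha_m\le\ell(1+2\alpha_m)/n$. Using (9), we obtain for $m\in T$

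$$\alpha_m=O(\ell/n),\qquad\sum_i\delta_{mi}\le4\ell,\qquad\|b^{m,v}\|_1\le6\ell. \tag{11}$$

If $v\in C_j\cap C_m$ and $m\ne j$, then $\langle q_m,a_j\rangle=0$ gives

$$\sum_ib^{j,v}_iw_{mi}\ge|\langle q_m,v\rangle|\ge1-2\alpha_m. \tag{12}$$

**Step 2: The rows cutting off one vertex.** Let $\nu(v)$ count the rows $m\in T$ with $v\in C_m$. Put $\Delta_i=\sum_mw_{mi}\delta_{mi}$. The identity $\sum_mQ_{mi}a_m=e_i$, together with (9) and (11), gives

$$\sum_mw_{mi}=1+\Delta_i,\qquad\sum_i\Delta_i=O(\ell). \tag{13}$$

Fix $j\in T$ and $v\in C_j$. Write $b=b^{j,v}$, and define

$$\rho_m=\frac{\langle a_m,v\rangle}{n}\in[-1,1],\qquad E_i=\sum_m\frac{1+|\rho_m|}{2}\,w_{mi}\delta_{mi}\le\Delta_i.$$

Consider $\tau_{mi}=Q_{mi}(A_{mi}+v_i\rho_m)$. The same identity gives $\sum_m\tau_{mi}=1+1/n$. Since $(1-|\rho_m|)(1-\delta_{mi}/2)\ge0$,

$$\tau_{mi}\ge w_{mi}(1-\delta_{mi}-|\rho_m|)\ge-\frac{1+|\rho_m|}{2}\,w_{mi}\delta_{mi}.$$

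The sum of $\tau_{mi}$ over any set of rows is therefore at most $1+1/n+E_i$.

If $v=\pm\sigma_m^F\in C_m$, then (11) gives $\sigma_{mi}v_i\rho_m\ge1-6\ell/n$ for $i\notin F$. Since $w_m(F)<\alpha_m$, it follows with (9) that

$$\sum_i|\tau_{mi}-2w_{mi}|=O(\ell/n).$$

Thus, for any set $R$ of rows cutting off $v$ and any set $X$ of coordinates,

$$\sum_{m\in R}\sum_{i\in X}b_iw_{mi}\le\frac12\sum_{i\in X}b_i(1+E_i)+O\Big(\frac{(|R|+1)\ell}{n}\Big). \tag{14}$$

Take all coordinates, and all rows cutting off $v$ except $j$. By (11)–(13), we first obtain $\nu(v)=O(\ell)$. Substituting this into the error terms gives

$$\nu(v)-1\le\frac12\sum_ib_i(1+E_i)+o(1). \tag{15}$$

**Step 3: There are few exceptional rows.** Let $\mathcal B=\{i:\Delta_i>\ell^{-2}\}$. By (11),

$$\sum_{i\notin\mathcal B}b_iE_i\le6/\ell. \tag{16}$$

By (13), $|\mathcal B|=O(\ell^3)$ and $\sum_mw_m(\mathcal B)=O(\ell^3)$. Hence

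$$T'=\{m\in T:w_m(\mathcal B)\le\ell^{-2}\}$$

omits only $O(\ell^5)$ rows of $T$.

Let $\nu'(v)$ count the rows of $T'$ cutting off $v$. For $j\in T'$ and $v\in C_j$, apply (14) to the other such rows, with $X$ the complement of $\mathcal B$. Each of these $O(\ell)$ rows loses at most $2\ell^{-2}$ in (12). Therefore

$$\nu'(v)-1\le\frac12\sum_{i\notin\mathcal B}b_i+o(1).$$

By (10) and integrality, $\nu'(v)\le d_j+h_j\le|C_j|$.

Call $j\in T'$ *exceptional* if $\sum_{i\in\mathcal B}w_{ji}\delta_{ji}>\alpha_j$. For such a row, (9) gives $h_j=2$ and $\sum_{i\notin\mathcal B}w_{ji}\delta_{ji}<\alpha_j$. Hence $\sum_{i\notin\mathcal B}b_i\le2d_j+1$, and

$$\nu'(v)\le d_j+1\le|C_j|-1.$$

Since $\nu'=O(\ell)$, there is an absolute constant $c>0$ such that

$$|\mathcal C|\ge\sum_{j\in T'}\sum_{v\in C_j}\frac1{\nu'(v)}\ge|T'|+\frac c\ell\,\#\{\text{exceptional rows}\}.$$

Either $|\mathcal C|\ge|T|$, and we are done, or there are $O(\ell^6)$ exceptional rows. Assume the latter.

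**Step 4: The error term is at most one half.** Again fix any $j\in T$ and $v\in C_j$. We claim that

$$\sum_{i\in\mathcal B}E_i\le\frac12+o(1). \tag{17}$$

Rows outside $T$ contribute nothing to this sum, and each row in $T$ contributes $O(\ell/n)$. Since $\sum_m|C_m|=\sum_{v'\in\mathcal C}\nu(v')=O(n\ell)$, only $O(\sqrt n\,\ell)$ rows have $d_m>\sqrt n$. These rows, the exceptional rows, the rows in $T\setminus T'$ and row $j$ together contribute $o(1)$.

Each remaining row $m$ contributes at most $\alpha_m(1+|\rho_m|)/2$. For such a row, $\langle q_m,a_j\rangle=0$ implies

$$\alpha_m|\langle\sigma_m,a_j\rangle|\le\|q_m-\alpha_m\sigma_m\|_1\le\|q_m\|_1-n\alpha_m+2d_m\alpha_m.$$

By (11), $|\langle\sigma_m,a_j\rangle|\ge n|\rho_m|-10\ell$. Hence

$$n\alpha_m(1+|\rho_m|)\le\|q_m\|_1+\alpha_m(2\sqrt n+10\ell)=1+o(1).$$

Summing over at most $n$ rows proves (17). Combining (15)–(17), we obtain for all $j\in T$ and $v\in C_j$

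$$\nu(v)-1\le\frac12\|b^{j,v}\|_1+\frac14\|b^{j,v}\|_\infty+o(1). \tag{18}$$

**Step 5: Every row receives at least one.** We show that, for each $j\in T$,

$$\sum_{v\in C_j}\frac1{\nu(v)}\ge1. \tag{19}$$

If $h_j=2$, then (10) and (18) give $\nu(v)\le d_j+5/2+o(1)$ throughout $C_j$. Thus $\nu(v)\le d_j+2\le|C_j|$, which proves (19).

If $h_j=1$, let $\theta=\sum_{i\text{ light}}(1-|A_{ji}|)$. There are two cases.

- Suppose that $\theta>1/4$. Since $b_i^{j,v}\le1+|A_{ji}|$, we have $\|b^{j,v}\|_1\le2d_j-\theta+1$ throughout $C_j$. By (18), $\nu(v)-1\le d_j+7/8+o(1)$. Thus $\nu(v)\le d_j+1\le|C_j|$, which proves (19).

- Suppose that $\theta\le1/4$. Let $F=\{i:\delta_{ji}>1\}$. By (9), $w_j(F)<\alpha_j$, so $v=\sigma_j^F$ belongs to $C_j$. At this vertex, $b_i^{j,v}=1-|A_{ji}|$. Hence $\|b^{j,v}\|_\infty\le1$ and $\|b^{j,v}\|_1\le5/4$. By (18), $\nu(v)-1\le7/8+o(1)$, so $\nu(v)=1$ and (19) holds.

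Summing (19) over $j\in T$ gives $|\mathcal C|\ge|T|$. ∎
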